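\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}

\title{Federated Learning With Partial Participation and Local Updates: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resource control in federated learning (FL) often rests on a bound that converts participation probabilities into training error. Han, Wang, Jiao, and Huang state such a bound for non-convex losses and multiple local updates. This paper proves their inequality, with its exact constants, by a short and self-contained argument. One induction with the triangle inequality bounds the root-mean-square size of every local gradient. That estimate controls both the bias and the second moment of the global update, so the usual analysis of squared client drift is not needed. The published learning rate condition has to be repaired: it averages the participation probabilities rather than their reciprocals, and a one-client quadratic then violates the bound. Our short proof uses the reciprocals. If clients also rescale their local steps, a cap on those steps is needed, which we show cannot be dropped. Separately, for unscaled local steps and independent participation, we recover the published range of learning rates up to one restriction that is necessary apart from its numerical constant.
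\end{abstract}

\section{Introduction}
\label{sec:intro}
In federated learning (FL) \cite{mcmahan}, clients save resources by skipping some training rounds and by taking several gradient steps in the rounds they join. A controller that chooses how often each client participates needs to know the cost of that choice in training error. Han, Wang, Jiao, and Huang \cite[Theorem~1]{han} express the cost through the average reciprocal participation probability. This convergence bound is the main theorem behind their joint control of training and inference, and it is the subject of the present paper.

The proof outlined in \cite{han} follows the standard route. It bounds the accumulated squared distance between the local models and the global model, with the help of a lemma from \cite{reddi}, and inserts the result into a descent inequality. The final bound, however, has only one error term, which is linear in the learning rate. Its form suggests that a coarser tool should suffice.

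\textbf{Key question}: \textit{Can one elementary estimate account for local updates, gradient noise, and client sampling together, without any loss in the constants?}

Two obstacles stand in the way.
\begin{itemize}
\item \textbf{Challenge 1: Unbounded local gradients.} With uniformly bounded gradients, the proof would be immediate. Here the size of a local gradient depends on how far the client has moved, which depends on the earlier gradients.
\item \textbf{Challenge 2: The learning rate condition.} The theorem is false as printed, so a valid hypothesis must be identified first.
\end{itemize}

For the first obstacle, we show that within one time slot the gradients are bounded in root mean square, by a quantity known at the start of the slot. For the second, we restore a reciprocal that appears to be missing, and then examine how much of the printed range remains valid.

Our contributions are the following.
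\begin{itemize}
\item \textbf{A short proof.} Theorem~\ref{thm:main} gives the inequality of \cite{han} with the same constants and the same assumptions on losses and gradients. It allows any number of local updates and participation probabilities that vary across clients and time. The whole proof is in Sec.~\ref{sec:analysis}, and it cites no result on FL.
\item \textbf{The scope of the published statement.} We give a counterexample for each condition that we change or add. Theorem~\ref{thm:range}, which the short proof does not use, covers the published learning rates for unscaled local steps, up to a constant factor from where they fail.
\end{itemize}

\section{Related Work}
\label{sec:related}
Non-convex analyses of FL with local updates commonly pass through a lemma on mean squared client drift (e.g., \cite{scaffold,reddi,yang,fednova}). Recent work keeps this structure, both for uniform sampling under weaker assumptions \cite{abc} and for inverse-probability weighting with strongly convex losses \cite{morishita}. Two results are closest to the bound studied here. Wang \emph{et al.} \cite[Theorem~1]{flexfl} allow arbitrary participation probabilities, but evaluate all gradients at the global model. Perazzone \emph{et al.} \cite[Theorem~1]{perazzone} allow local updates and obtain a different bound, with a learning rate governed by the smallest probability. Several of these works show a speedup in the number of clients, which neither \cite{han} nor this paper claims. \emph{For the bound of \cite{han}, their finer treatment of drift and variance turns out to be avoidable.}

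Our ingredients have precedents. Treating a round as one biased gradient step is standard; see \cite{fednova} and the account in \cite{unreasonable}. So is assigning a trajectory to absent clients \cite{yang,perazzone}. For exact gradients, unsquared drift bounds relative to the gradient at the start of the round appear in \cite[Lemma~9]{fedlin} and \cite[Lemma~B.2]{fedpcd}. The comparison with centralized gradient descent in Theorem~\ref{thm:range}, including the form of its deviation bounds, adapts the deterministic analysis of \cite{adaptive}. \emph{What we add is the observation that one unsquared estimate, taken in the root-mean-square norm, yields the entire stochastic bound under arbitrary sampling.}

\section{FL Convergence Problem}
\label{sec:problem}
Sec.~\ref{sec:model} fixes the training process and the assumptions. Sec.~\ref{sec:formulation} recalls the published bound and repairs its hypothesis.

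\subsection{System Model}
\label{sec:model}
\textbf{System Overview.} There are $N$ clients with losses $F_n$. Their average $f:=\frac1N\sum_n F_n$ has a finite minimum $f^*$. Training starts at a fixed $\bx_0$ and lasts $T$ slots, with learning rate $\eta>0$ and $\tau\ge1$ local updates per slot. Sums over $n$, $i$, and $t$ range over $1\le n\le N$, $0\le i<\tau$, and $0\le t<T$.

\textbf{FL in Slot $t$.} Client $n$ participates with probability $q_t^n\in(0,1]$, and $\bI_t^n$ is the indicator of that event. With $\bg_n$ denoting its stochastic gradient and $\bx_{t,0}^n=\bx_t$, the updates are
\begin{align}
\bx_{t,i+1}^n&=\bx_{t,i}^n-\eta_t^n\,\bg_n(\bx_{t,i}^n),\label{eq:local}\\
\bx_{t+1}&=\bx_t-\frac{\eta}{N}\sum_{n,i}\frac{\bI_t^n}{q_t^n}\,\bg_n(\bx_{t,i}^n).\label{eq:global}
\end{align}
Equation \eqref{eq:global} is the update analyzed in \cite{han}. It is compatible with two local rates, and we treat both.
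\begin{itemize}
\item \textbf{Server weighting:} $\eta_t^n=\eta$. Clients run plain stochastic gradient descent, and the factor $1/q_t^n$ is applied at aggregation, as in \cite{perazzone}.
\item \textbf{Client weighting:} $\eta_t^n=\eta/q_t^n$. The factor is applied at every local step, as in \cite[Algorithm~1]{han}.
\end{itemize}
The two give the same global models when $\tau=1$.

We define \eqref{eq:local} for absent clients too, which does not affect \eqref{eq:global}. Let $\E_t$ denote expectation given the history before slot $t$. As usual, given this history, the indicators are independent of the local trajectories. The assumptions are those of \cite{han}.

\begin{assumption}\label{asm}
There are constants $L,\sigma,\epsilon>0$ such that the following hold for all $n$, $\bx$, and $\by$.
\begin{itemize}
\item (Smoothness) $\|\nabla F_n(\bx)-\nabla F_n(\by)\|\le L\|\bx-\by\|$.
\item (Noise) Given the past and the query point $\bx$, the error $\bg_n(\bx)-\nabla F_n(\bx)$ has mean zero and mean squared norm at most $\sigma^2$.
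\item (Heterogeneity) $\|\nabla F_n(\bx)-\nabla f(\bx)\|\le\epsilon$.
\end{itemize}
\end{assumption}

Since $\nabla f$ is $L$-Lipschitz, integration along a segment gives
\begin{equation}\label{eq:smooth}
f(\by)\le f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\tfrac L2\|\by-\bx\|^2.
\end{equation}

\subsection{Problem Formulation}
\label{sec:formulation}
\textbf{Published Statement.} Put
\[
Q_t:=\frac1N\sum_n\frac1{q_t^n},\qquad C:=6L\eta\tau(\sigma^2+2\epsilon^2).
\]
Theorem~1 of \cite{han} asserts the bound
\begin{equation}\label{eq:bound}
\frac1T\sum_t\E\|\nabla f(\bx_t)\|^2\le\frac{4(f(\bx_0)-f^*)}{T\tau\eta}+\frac CT\sum_tQ_t
\end{equation}
under Assumption~\ref{asm} and the condition that, in every slot,
\begin{equation}\label{eq:printed}
\eta\le\frac1{\max\{L\tau,\,4L\tau\bar q_t\}},\qquad \bar q_t:=\frac1N\sum_nq_t^n.
\end{equation}

\begin{proposition}\label{prop:false}
Assumption~\ref{asm} and \eqref{eq:printed} do not imply \eqref{eq:bound}, under either weighting.
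\end{proposition}
\noindent\textbf{Proof of Proposition~\ref{prop:false}:} Take $N=\tau=L=\eta=x_0=1$, $f(x)=x^2/2$, exact gradients, and $q_t^1=1/4$. Then \eqref{eq:printed} holds and $x_{t+1}=(1-4\bI_t^1)x_t$, so $\E x_t^2=3^t$. As $T$ grows, the left side of \eqref{eq:bound} diverges and the right side stays bounded. \qed

\textbf{Repaired Condition.} We replace $q_t^n$ by $1/q_t^n$ in \eqref{eq:printed}. As $Q_t\ge1$, this gives
\begin{equation}\label{eq:rate}
\eta\le\frac1{\max\{L\tau,\,4L\tau Q_t\}}=\frac1{4L\tau Q_t}.
\end{equation}
We believe that \eqref{eq:rate} was intended. For $\tau=1$ it is exactly the hypothesis of \cite[Theorem~1]{flexfl}, which \cite{han} names as a basis for its proof.

\section{Convergence Analysis}
\label{sec:analysis}
We now prove \eqref{eq:bound} for both weightings at once. For a random vector $\mathbf v$, write $\|\mathbf v\|_t:=(\E_t\|\mathbf v\|^2)^{1/2}$. This root-mean-square norm obeys the triangle inequality, and $\|\E_t\mathbf v\|\le\|\mathbf v\|_t$.

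\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, and let \eqref{eq:rate} hold in every slot. Then \eqref{eq:bound} holds under server weighting. It also holds under client weighting, provided that
\begin{equation}\label{eq:cap}
4L(\tau-1)\eta_t^n\le1,\quad\forall n,t.
\end{equation}
\end{theorem}

Under server weighting, \eqref{eq:cap} follows from \eqref{eq:rate}. Under client weighting, it is automatic if $\tau=1$ or if the clients share one probability in each slot, and it cannot be dropped in general (Sec.~\ref{sec:examples}). In both cases, therefore, the proof may use \eqref{eq:cap} and $\eta_t^n\le\eta/q_t^n$.

\smallskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:} Fix $t$ and set
\begin{gather*}
\bu:=\nabla f(\bx_t),\qquad S:=(2\|\bu\|^2+2\epsilon^2+\sigma^2)^{1/2},\\
\bg_i^n:=\bg_n(\bx_{t,i}^n),\qquad \bb_i^n:=\nabla F_n(\bx_{t,i}^n)-\nabla F_n(\bx_t).
\end{gather*}

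\emph{Local gradients.} The vector $\bg_i^n-\bb_i^n$ is $\nabla F_n(\bx_t)$ plus centered noise, so $\|\bg_i^n-\bb_i^n\|_t^2\le(\|\bu\|+\epsilon)^2+\sigma^2\le S^2$. We claim that $\|\bg_i^n\|_t\le\frac43S$ for all $i<\tau$. If this holds for all indices below $i$, then smoothness and \eqref{eq:cap} give
\begin{equation}\label{eq:key}
\|\bb_i^n\|_t\le L\eta_t^n\sum_{j<i}\|\bg_j^n\|_t\le\tfrac43L\eta_t^n\,iS\le\tfrac13S.
\end{equation}
Hence $\|\bg_i^n\|_t\le S+\frac13S$, which proves the claim by induction.

\emph{Global update.} We have $\bx_{t+1}=\bx_t-\eta\tau\bd$, where $\bd$ is the average of $(\bI_t^n/q_t^n)\bg_i^n$ over $(n,i)$. Each weight $\bI_t^n/q_t^n$ is independent of $\bg_i^n$, with mean $1$ and second moment $1/q_t^n$. In particular, $\E_t\bd-\bu$ is the average of $\E_t\bb_i^n$. Let $p:=L\eta\tau Q_t\le\frac14$. By \eqref{eq:key} and by convexity of $\|\cdot\|^2$,
\begin{align*}
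\|\E_t\bd-\bu\|&\le\frac1{N\tau}\sum_{n,i}\frac{4L\eta\,iS}{3q_t^n}\le\tfrac23pS,\\
\E_t\|\bd\|^2&\le\frac1{N\tau}\sum_{n,i}\frac{\|\bg_i^n\|_t^2}{q_t^n}\le2Q_tS^2.
\end{align*}

\emph{Descent.} Insert these bounds into \eqref{eq:smooth} and use $\|\bu\|\le\frac34S$:
\begin{align}
\frac{\E_tf(\bx_{t+1})-f(\bx_t)}{\eta\tau}
&\le-\|\bu\|^2+\tfrac23pS\|\bu\|+pS^2\nonumber\\
&\le-\|\bu\|^2+\tfrac32pS^2\nonumber\\
&=-(1-3p)\|\bu\|^2+\tfrac14CQ_t\nonumber\\
&\le-\tfrac14\|\nabla f(\bx_t)\|^2+\tfrac14CQ_t.\label{eq:slot}
\end{align}
Take expectations, which are finite by \eqref{eq:slot} and $f\ge f^*$. Summing over $t$ and using $f(\bx_T)\ge f^*$ gives \eqref{eq:bound}. \qed

\smallskip
\textbf{Insights on the simplification.} The standard route squares the local recursion, splits it into noise, heterogeneity, gradient, and drift terms, and solves it for the drift. It then decomposes the global update in a similar way and absorbs the drift a second time. Above, noise and heterogeneity enter once, through $S$. The local analysis is the single line \eqref{eq:key}, and the global update needs no variance decomposition. The bias bound $\frac23pS$ is never squared, because it already has the order that \eqref{eq:bound} permits.

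No product involving two clients or two local steps appears. Thus the clients' indicators may be arbitrarily correlated with one another, and so may their gradient noises. Since \eqref{eq:slot} is conditional on the history, the probabilities may also be chosen online. In that case $\E Q_t$ replaces $Q_t$ in \eqref{eq:bound}.

\section{Range of Valid Learning Rates}
\label{sec:range}
The proof of Theorem~\ref{thm:main} is complete. This section addresses a separate matter, namely the rates that \eqref{eq:printed} admits and \eqref{eq:rate} excludes. Sec.~\ref{sec:positive} gives a sufficient condition, and Sec.~\ref{sec:examples} gives counterexamples. Throughout, clients participate independently given the history. The average weight $\frac1N\sum_n\bI_t^n/q_t^n$ then has mean $1$ and variance
\[
V_t:=(Q_t-1)/N.
\]

\subsection{Recovering the Published Range}
\label{sec:positive}

\begin{theorem}\label{thm:range}
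Let Assumption~\ref{asm} hold, with server weighting and independent participation. If the published condition \eqref{eq:printed} and $L\eta\tau V_t\le\frac1{16}$ hold in every slot, then \eqref{eq:bound} holds.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:range}:} It suffices to obtain the last line of \eqref{eq:slot}. Fix $t$, and put $\delta:=L\eta$, $h:=\tau\delta$, and $\rho:=(\sigma^2+\epsilon^2)^{1/2}$. The Cauchy--Schwarz inequality gives $\bar q_tQ_t\ge1$, so \eqref{eq:printed} implies $h\le1$ and $h\le Q_t/4$.

\emph{Reference path.} Let $\bz_0:=\bx_t$ and $\bz_{i+1}:=\bz_i-\eta\nabla f(\bz_i)$. Set $a_i:=\|\nabla f(\bz_i)\|$, and define $B\ge0$ by $B^2:=(1-\frac\delta2)\frac1\tau\sum_ia_i^2$. By \eqref{eq:smooth} and Cauchy--Schwarz,
\begin{equation}\label{eq:ref}
f(\bz_\tau)\le f(\bx_t)-\eta\tau B^2,\quad\|\bz_\tau-\bx_t\|\le\sqrt2\,\eta\tau B.
\end{equation}
Since $|a_{i+1}-a_i|\le\delta a_i$, each of $a_i$ and $a_{i+1}$ is at least $1-\delta$ times the other. Let $M:=\max\{a_0,(1-\delta)a_\tau\}$. Summing a geometric series from either end of the path gives
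\begin{equation}\label{eq:BM}
B^2\ge\frac{1-(1-\delta)^{2\tau}}{2h}M^2\ge\frac{1-e^{-2h}}{2h}M^2\ge\frac37M^2,
\end{equation}
because $(1-e^{-2h})/h$ is decreasing, $h\le1$, and $e^2>7$.

\emph{Local deviation.} Assumption~\ref{asm} gives $\|\bg_i^n-\nabla f(\bx_{t,i}^n)\|_t\le\rho$. So $r_i^n:=L\|\bx_{t,i}^n-\bz_i\|_t$ satisfies $r_{i+1}^n\le(1+\delta)r_i^n+\delta\rho$, and hence $r_i^n\le((1+\delta)^i-1)\rho$. Put
\[
\kappa:=\frac{(1+\delta)^\tau-1}{h}=\frac1\tau\sum_i(1+\delta)^i,\quad\by:=\frac1N\sum_n\bx_{t,\tau}^n.
\]
As $\E_t\by-\bz_\tau=-\frac\eta N\sum_{n,i}\E_t[\nabla F_n(\bx_{t,i}^n)-\nabla F_n(\bz_i)]$, we get
\begin{equation}\label{eq:dev}
\begin{aligned}
\|\bx_{t,\tau}^n-\bz_\tau\|_t&\le\eta\tau\kappa\rho,\\
\|\E_t\by-\bz_\tau\|&\le\eta\tau(\kappa-1)\rho.
\end{aligned}
\end{equation}
For $k\ge2$ we have $\binom\tau k\le(1-\frac1\tau)\tau^k/k!\le(1-\delta)\tau^k/k!$. The binomial theorem and $h\le1$ therefore give
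\begin{equation}\label{eq:kappa}
\kappa-1\le(e-2)(1-\delta)h,\qquad\kappa^2\le1+2h,
\end{equation}
where the second bound follows from the first and $(e-1)^2<3$.

\emph{Sampling.} Given the local trajectories, the vector
\[
\bx_{t+1}-\by=\frac1N\sum_n\Big(\frac{\bI_t^n}{q_t^n}-1\Big)(\bx_{t,\tau}^n-\bx_t)
\]
is a sum of independent centered terms. By \eqref{eq:ref} and \eqref{eq:dev},
\begin{align*}
\frac{L\|\bx_{t+1}-\bz_\tau\|_t^2}{2\eta\tau}
&\le\tfrac h2\big(\kappa^2\rho^2+V_t(\sqrt2B+\kappa\rho)^2\big)\\
&\le4hV_tB^2+\tfrac h2(1+\tfrac43V_t)\kappa^2\rho^2\\
&\le\tfrac14B^2+hQ_t\rho^2.
\end{align*}
Here we used $(a+b)^2\le4a^2+\frac43b^2$, then \eqref{eq:kappa} and
\[
(1+\tfrac43V_t)(1+2h)\le1+\tfrac43(Q_t-1)+\tfrac12Q_t+\tfrac16\le2Q_t.
\]
Also $\E_t\bx_{t+1}=\E_t\by$, so \eqref{eq:BM}--\eqref{eq:kappa} give
\begin{align*}
\frac{\langle\nabla f(\bz_\tau),\E_t\bx_{t+1}-\bz_\tau\rangle}{\eta\tau}
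&\le\tfrac34hM\rho\\
&\le\tfrac1{14}M^2+2h^2\rho^2\\
&\le\tfrac16B^2+\tfrac12hQ_t\rho^2.
\end{align*}

\emph{Descent.} Apply \eqref{eq:smooth} at $\bz_\tau$, and add \eqref{eq:ref} and the two sampling estimates:
\[
\frac{\E_tf(\bx_{t+1})-f(\bx_t)}{\eta\tau}\le-\tfrac7{12}B^2+\tfrac32hQ_t\rho^2.
\]
By \eqref{eq:BM} and $6h\rho^2\le C$, the right side is at most $-\frac14a_0^2+\frac14CQ_t$, as required. \qed

\begin{corollary}\label{cor}
Under server weighting and independent participation, the published statement holds unchanged whenever $q_t^n\ge16/(N+16)$ for all $n$ and $t$.
\end{corollary}
Indeed, $V_t\le\frac1{16}$ in this case, and \eqref{eq:printed} includes $L\eta\tau\le1$.

\subsection{Counterexamples}
\label{sec:examples}
\subsubsection{Setup}
All examples use $F_n(x)=x^2/2$ on $\mathbb R$, exact gradients, $x_0=1$, and probabilities that are constant in time. Assumption~\ref{asm} holds with $L=1$ and $\sigma=\epsilon=0.1$. The right side of \eqref{eq:bound} is bounded in $T$, so geometric growth of $\E x_t^2$ refutes \eqref{eq:bound}.

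\subsubsection{Results}
Three restrictions remain to be justified.

\textbf{Variance Condition in Theorem~\ref{thm:range}.} Use server weighting with any $N$, $\tau$, and probabilities, and let $h=\eta\tau\le1$. Put $\theta:=1-(1-\eta)^\tau\ge1-e^{-h}\ge h/2$. Then $x_{t+1}=(1-\frac\theta N\sum_n\bI_t^n/q_t^n)x_t$, so
\[
\E x_{t+1}^2=\big(1-2\theta+\theta^2(1+V_t)\big)\E x_t^2.
\]
The factor exceeds $1$ if $hV_t\ge4$. Thus $L\eta\tau V_t<4$ is necessary throughout the published range, while $L\eta\tau V_t\le\frac1{16}$ is sufficient. We do not determine the exact threshold.

\textbf{Local Cap in Theorem~\ref{thm:main}.} Use client weighting with $\tau=2$, $\eta=\frac1{16}$, $q_t^1=\frac1{N+1}$, and $q_t^n=1$ for $n>1$. Then $Q_t=2$, so both \eqref{eq:printed} and \eqref{eq:rate} hold. When client~1 participates, $x_{t+1}$ is the average of $(\frac{N-15}{16})^2x_t$ and $N-1$ copies of $(\frac{15}{16})^2x_t$. Therefore
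\[
\E x_{t+1}^2\ge\frac{(N-15)^4}{16^4N^2(N+1)}\,\E x_t^2,
\]
and the factor exceeds $1$ for large $N$. Hence \eqref{eq:cap} cannot be omitted.

\textbf{Server Weighting in Theorem~\ref{thm:range}.} Use client weighting with $\tau=2$, $\eta=\frac12$, all $q_t^n=\frac14$, and $N\ge48$. Both rate conditions of Theorem~\ref{thm:range} hold. The two local gradients are $x_t$ and $-x_t$, so the global model never moves. The left side of \eqref{eq:bound} equals $1$, while the right side tends to $4C=0.72$.

\section{Conclusion}
\label{sec:conclusion}
The convergence bound of Han \emph{et al.} follows, with its stated constants, from one root-mean-square estimate on the local gradients and one use of the descent inequality. The argument needs reciprocal probabilities in the learning rate condition and, when clients rescale their own steps, a cap on those steps. Quadratic examples show that the bound can fail without either change. With server weighting and independent participation, the published condition is sufficient as long as the sampling variance is small.

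\begin{thebibliography}{14}

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.

\bibitem{han}
P.~Han, S.~Wang, Y.~Jiao, and J.~Huang, ``Federated learning while providing model as a service: Joint training and inference optimization,'' arXiv:2312.12863, 2023.

\bibitem{reddi}
S.~Reddi, Z.~Charles, M.~Zaheer, Z.~Garrett, K.~Rush, J.~Kone\v{c}n\'y, S.~Kumar, and H.~B. McMahan, ``Adaptive federated optimization,'' in \emph{ICLR}, 2021.

\bibitem{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{ICML}, 2020.

\bibitem{yang}
H.~Yang, M.~Fang, and J.~Liu, ``Achieving linear speedup with partial worker participation in non-IID federated learning,'' in \emph{ICLR}, 2021.

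\bibitem{fednova}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{NeurIPS}, 2020.

\bibitem{abc}
Z.~Wang, K.~Huang, K.~H. Johansson, and S.~Pu, ``On federated averaging with partial participation under the ABC variance condition,'' arXiv:2611.14239, 2026.

\bibitem{morishita}
G.~Morishita, ``Who trains matters: Federated learning under enrollment and participation selection biases,'' arXiv:2604.26604, 2026.

\bibitem{flexfl}
S.~Wang, J.~Perazzone, M.~Ji, and K.~S. Chan, ``Federated learning with flexible control,'' in \emph{IEEE INFOCOM}, 2023, arXiv:2212.08496.

\bibitem{perazzone}
J.~B. Perazzone, S.~Wang, M.~Ji, and K.~Chan, ``Communication-efficient device scheduling for federated learning using Lyapunov optimization,'' arXiv:2503.00569, 2025.

\bibitem{unreasonable}
J.~Wang, R.~Das, G.~Joshi, S.~Kale, Z.~Xu, and T.~Zhang, ``On the unreasonable effectiveness of federated averaging with heterogeneous data,'' arXiv:2206.04723, 2022.

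\bibitem{fedlin}
A.~Mitra, R.~Jaafar, G.~J. Pappas, and H.~Hassani, ``Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients,'' arXiv:2102.07053, 2021.

\bibitem{fedpcd}
Y.~Irshaid, D.~Varam, and M.~I. AlHajri, ``FedPCD: Priority-constrained federated aggregation,'' arXiv:2610.13508, 2026.

\bibitem{adaptive}
S.~Wang, T.~Tuor, T.~Salonidis, K.~K. Leung, C.~Makaya, T.~He, and K.~Chan, ``Adaptive federated learning in resource constrained edge computing systems,'' \emph{IEEE Journal on Selected Areas in Communications}, vol.~37, no.~6, pp. 1205--1221, 2019.

\end{thebibliography}

\end{document}
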